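# Sharp Residual-Based Error Bounds for Physics-Informed Neural Networks on Linear ODEs with Variable Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Huang and Protopapas bounded the error of a physics-informed neural network (PINN) on a constant-coefficient linear ODE using only the residual and the real parts of the characteristic roots. For variable coefficients, their formula fails already at order two. This paper gives a sharp replacement for every order $n$. If the roots move with speed at most $\nu$, the formula becomes valid once the $j$-th smallest real part is shifted by $\sqrt{\nu}\,h_j$, where $h_1<\dots<h_n$ are the zeros of the $n$-th Hermite polynomial. The roots may be complex, repeated, unstable, or arbitrarily large, and the bound is attained for every $n$ and $\nu$. A second bound covers all continuous coefficients and approximately computed roots. For bounded complex coefficients, we show that root motion adds exactly $h_n\sqrt{\nu/2}$ to the worst-case long-time growth rate. This yields the threshold speed below which a bounded residual guarantees a bounded error.

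## 1 INTRODUCTION

A neural network trained on a differential equation comes with a residual, which can be evaluated, and an error, which cannot. Trusting the network requires an inequality between the two. The most useful inequalities hold for any network and use only data that can be read off the equation.

Liu et al. [2023] proved such an inequality for linear ODEs of order $n$ with constant coefficients. It passes the absolute residual through $n$ scalar integral operators, one for each characteristic root. Many equations have variable coefficients, including linearizations of nonlinear ODEs around a network solution. Their roots move, and the motion itself can make the error grow.

Our contribution is to determine the exact worst-case cost of this motion. The main result, Theorem 1, contains the bound of Liu et al. as the case of speed zero and uses the same number of integrations. Theorem 2 removes the requirement of bounded speed. Theorem 3 gives the best growth rate over an infinite time horizon.

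Section 2 fixes notation. Sections 3 and 4 describe the background and the closest results. Sections 5 and 6 state the bounds, and Section 7 evaluates them on examples. Proofs are in the appendices.

## 2 SYMBOLS AND NOTATIONS

Let $n\ge2$, let $I=[0,T]$ or $[0,\infty)$, and write $D=\mathrm d/\mathrm dt$. We study

$$\mathcal Lv=f,\qquad \mathcal L=D^n+\sum_{j=0}^{n-1}a_j(t)D^j,$$

with continuous $a_j:I\to\mathbb C$ and locally integrable $f$. A network solution $u$ has residual $r=\mathcal Lu-f$. The only regularity required of $u$ is that $u^{(n-1)}$ be absolutely continuous. Absolute continuity is always meant on compact intervals.

The characteristic polynomial at time $t$ is

$$p_t(z)=z^n+\sum_{j=0}^{n-1}a_j(t)z^j=\prod_{j=1}^n\big(z-\lambda_j(t)\big).$$

The real parts of its roots, sorted at each time, are $\alpha_1(t)\le\dots\le\alpha_n(t)$. The roots have *speed at most $\nu$* if they can be labeled so that $|\lambda_j(t)-\lambda_j(s)|\le\nu|t-s|$ for all $j,s,t$.

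The Hermite polynomials are given by $\mathrm{He}_0=1$, $\mathrm{He}_1=z$ and $\mathrm{He}_{k+1}=z\,\mathrm{He}_k-k\,\mathrm{He}_{k-1}$. The zeros $h_1<\dots<h_n$ of $\mathrm{He}_n$ are symmetric about $0$. They satisfy $h_n<2\sqrt n$ and $h_n/\sqrt n\to2$.

### 2.1 INITIAL CONDITIONS

We assume $u^{(k)}(0)=v^{(k)}(0)$ for $k<n$. One way to enforce this is to add $t^n\,\mathrm{Net}(t)$ to the Taylor polynomial of the initial data [Lagaris et al., 1998].

### 2.2 ERROR AND ERROR BOUND

The error $\eta=u-v$ satisfies $\mathcal L\eta=r$ with zero initial data. Put $R_{\max}=\sup_I|r|$. For a locally integrable function $\gamma$, define

$$\mathcal I_\gamma\psi(t)=\int_0^t\exp\Big(\int_s^t\gamma\Big)\psi(s)\,\mathrm ds .$$

For real $\gamma$ and $\psi\ge0$, this is monotone in both $\gamma$ and $\psi$. All our bounds are built from these operators, with $\gamma$ equal to the real part of a root plus a shift. Table 1 lists the shifts.

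**Table 1: Overview of results.** The symbols $\rho,\theta,V$ are defined in Section 5.2.

| Result | Applicable to | Shift | Comment |
|---|---|---|---|
| Liu et al. [2023] | Constant coefficients | $0$ | Fails for moving roots |
| Theorem 1 | Root speed at most $\nu$ | $\sqrt\nu\,h_j$ | Attained for all $n,\nu$ |
| Theorem 2 | Continuous coefficients | $\rho+\theta+V(t)/\theta$ | Allows approximate roots |
| Theorem 3(b) | Root speed at most $\nu$, bounded coefficients | $h_n\sqrt{\nu/2}$ | Exact long-time rate |

## 3 LITERATURE REVIEW

Neural solvers for differential equations go back to Lagaris et al. [1998], and the name PINN comes from Raissi et al. [2019].

Hillebrecht and Unger [2022] certified a given network through Lipschitz constants and semigroup bounds. Huseynov et al. [2026] obtained upper and lower bounds from one-sided Lipschitz constants, including for time-varying linear systems. Chantada et al. [2024] treated first-order nonlinear ODEs, with a rigorous bound for Riccati equations. Tanaka and Yatabe [2026] and Mukherjee et al. [2026] developed frameworks for verifying trained networks.

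If the Green's function $G$ of $\mathcal L$ is known, then $\int_0^t|G(t,s)|\,|r(s)|\,\mathrm ds$ is the best bound in terms of $|r|$. For variable coefficients, finding $G$ amounts to solving the equation. Our bounds avoid this step, and their sharpness refers to a class of equations rather than to each individual equation.

## 4 EXISTING WORK

For constant coefficients, Liu et al. [2023], building on Liu et al. [2022], proved

$$|\eta|\le\big(\mathcal I_{\alpha_1}\circ\dots\circ\mathcal I_{\alpha_n}\big)|r|. \tag{1}$$

Their Section 5.1.2 suggests substituting time-dependent roots into this formula, and leaves orders two and higher aside. Section 7.1 below shows that the substitution does not give a valid bound.

The upper bound of Huseynov et al. [2026] applies to the companion system of $\mathcal L$. Its growth rate is the largest eigenvalue of the symmetric part of the companion matrix. That eigenvalue is never negative, since the first diagonal entry is zero.

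The classical tool for moving eigenvalues is the freezing method. Suppose that an $n\times n$ matrix function has norm at most $a$, is $\epsilon$-Lipschitz, and has eigenvalues with real part at most $\lambda_0$. Vinograd [1983] bounds the growth rate of the associated system by

$$\lambda_0+2a\big(C_n\epsilon/4a^2\big)^{1/(n+1)},\qquad C_n<\sqrt{2n/\pi}. \tag{2}$$

Perov et al. [2021] give related criteria under Hölder conditions. These results cover general systems, whereas ours concern scalar equations. For slowly varying roots $\lambda_j(\epsilon t)$ with bounded Lipschitz $\lambda_j$, the shift in (2) has order $\epsilon^{1/(n+1)}$. Ours has order $\epsilon^{1/2}$ and does not involve the size of the coefficients.

Real roots are studied by Levin [1969], under a separation condition, and by Gil' [2008, 2009]. Section 7.3 discusses the latter.

Our proofs borrow three ideas.

- Partial products of the characteristic polynomial, and regularized roots, are standard in energy estimates for weakly hyperbolic equations [Peyser, 1963; D'Ancona and Spagnolo, 1998; Garetto and Ruzhansky, 2012]. The energy in Appendix C is a quasi-symmetrizer with specially chosen weights.
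- Lemma 2 is known [Micchelli and Willoughby, 1979; Cohn and Kumar, 2007, Theorem 3.1]. The same positivity relates birth-and-death chains to pure-birth chains [Diaconis and Miclo, 2009; Fill, 2009].
- Lemma 3 is a form of an inequality of Yang [1962]; see also Tennie et al. [2017].

We include proofs of both lemmas. To our knowledge, the Hermite shifts in Theorem 1 and the exact rates in Theorem 3 are new.

## 5 ERROR BOUND FOR LINEAR ODE

### 5.1 ROOTS OF BOUNDED SPEED

Suppose the roots have speed at most $\nu\ge0$, and define

$$\gamma_j(t)=\alpha_j(t)+\sqrt\nu\,h_j,\qquad j=1,\dots,n.$$

The simplest bound applies when there are constants $\mu_j\ge0$ with $\gamma_j\le-\mu_j$ on $I$. If $Z$ of these constants are zero, put

$$\mathcal B_{loose}(t)=R_{\max}\,\frac{t^Z}{Z!}\prod_{\mu_j>0}\frac1{\mu_j}.$$

A tighter bound needs no sign condition. Set $\mathcal B_n=|r|$ and $\mathcal B_m=\mathcal I_{\gamma_{m+1}}\mathcal B_{m+1}$ for $m=n-1,\dots,0$, and put

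$$\mathcal B_{tight}=\mathcal B_0=\big(\mathcal I_{\gamma_1}\circ\dots\circ\mathcal I_{\gamma_n}\big)|r|. \tag{3}$$

These operators need not commute. The one with the largest rate acts first.

The intermediate functions $\mathcal B_m$ give a further gain when the roots are spread out. Let $d_k(t)$ be the smallest diameter of any $k$ of the roots, counted with multiplicity. Put

$$\mathcal B_{gap}(t)=\min_{0\le m<n}\ \mathcal B_m(t)\prod_{k=0}^{m-1}\frac{2}{d_{n-k}(t)},$$

omitting terms with a zero denominator.

**Theorem 1.** *If the roots have speed at most $\nu$, then for all $t\in I$,*

$$|\eta(t)|\le\mathcal B_{gap}(t)\le\mathcal B_{tight}(t)\le\mathcal B_{loose}(t),$$

*where the last inequality applies whenever $\mathcal B_{loose}$ is defined. For the equation with*

$$p_t(z)=(z-c+\nu t)^n,\qquad c\in\mathbb R, \tag{4}$$

*and any residual $r\ge0$, we have $\eta=\mathcal B_{tight}$ on all of $I$.*

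At $\nu=0$, formula (3) is exactly (1). The equality case with $r=1$ shows that no shift $\sqrt\nu\,h_j$ can be lowered while the others are kept.

Restricting $u$ to networks does not permit lower shifts. Take $v=0$ in the equality case, so that $u=\eta$ is $t^n$ times a smooth function. Networks with $\tanh$ activation approximate that function in $C^n[0,T]$ [Hornik, 1991].

A convenient special case arises when $\alpha_n\le-\mu$ and $\mu>h_n\sqrt\nu>0$. Taking $\mu_j=\mu-\sqrt\nu\,h_j$ gives

$$|\eta(t)|\le\frac{R_{\max}}{\nu^{n/2}\,\mathrm{He}_n(\mu/\sqrt\nu)}. \tag{5}$$

Algorithm 1 bounds (3) from above on $L$ grid cells in $O(nL)$ operations.

> **Algorithm 1: Error Bound for Linear ODE with Moving Roots**
>
> **Input:** A grid starting at $0$ and, on each cell, constants $\bar r\ge|r|$ and $\bar\gamma_j\ge\gamma_j$.
>
> **Output:** An upper bound for $|\eta|$ on each cell.
>
> 1. Set $b_0,\dots,b_{n-1}\gets0$.
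> 2. For each cell in order, with width $\Delta$:
>    - Set $s\gets\bar r$.
>    - For $m=n-1,\dots,0$, compute $b\gets e^{\bar\gamma_{m+1}\Delta}b_m+s\int_0^\Delta e^{\bar\gamma_{m+1}x}\mathrm dx$, then $s\gets\max(b_m,b)$, then $b_m\gets b$.
>    - Output $s$.
>
> **Note:** A solution of $b'=\bar\gamma b+s$ is monotone, so its maximum on a cell is at an endpoint. By induction, each new $s$ bounds $\mathcal B_m$ on the whole cell. No quadrature error arises.

### 5.2 GENERAL COEFFICIENTS AND APPROXIMATE ROOTS

Root speeds can be unbounded at a collision, as for $z^2-t$. Roots are also usually known only numerically. The next bound handles both situations.

**Theorem 2.** *Let $\ell_1,\dots,\ell_n:I\to\mathbb C$ be absolutely continuous, and put $V=\sum_j|\ell_j'|$. Suppose that at each $t$ the roots can be ordered so that $\sum_j|\lambda_j(t)-\ell_j(t)|\le\rho$. Then, for every constant $\theta>0$ with $\theta\ge\rho/\ln2$,*

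$$|\eta|\le\big(\mathcal I_{\alpha_1+\delta}\circ\dots\circ\mathcal I_{\alpha_n+\delta}\big)|r|,\qquad\delta(t)=\rho+\theta+\frac{V(t)}\theta .$$

*If $\rho=0$ and $V\le V_0$ for a constant $V_0>0$, one may take $\delta=2\sqrt{V_0}$. No constant smaller than $2$ works for all $n$.*

Continuous coefficients admit continuously labeled roots. On $[0,T]$, piecewise linear interpolation of those roots therefore achieves any $\rho>0$.

For coefficients in $C^{n-1,1}[0,T]$, every continuous root is absolutely continuous with integrable derivative [Parusiński and Rainer, 2018, Theorem 1]. In that case one may take $\ell_j=\lambda_j$ and $\rho=0$.

## 6 ERROR BOUND OVER LONG TIME HORIZONS

The roots in (4) drift to the left forever, which cannot happen with bounded coefficients. This restriction lowers the worst long-time shift by a factor of exactly $\sqrt2$.

Let $I=[0,\infty)$. Call a constant $\delta$ *admissible* for $\mathcal L$ if there is a constant $C$ such that every $u$ as in Section 2 satisfies

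$$|\eta(t)|\le C\,\mathcal I_{\alpha_n+\delta}|r|(t)\qquad\text{for all }t\ge0. \tag{6}$$

**Theorem 3.** *Fix $n\ge2$ and $\nu>0$, and consider equations whose roots have speed at most $\nu$.*

*(a) The least $\delta$ admissible for all of them is $h_n\sqrt\nu$.*

*(b) The least $\delta$ admissible for all of them with bounded coefficients is $h_n\sqrt{\nu/2}$. With this $\delta$, inequality (6) holds whenever $W=\sup\operatorname{Re}a_{n-1}-\inf\operatorname{Re}a_{n-1}$ is finite, with*

$$C=\frac{1}{\sqrt{(n-1)!\,\nu^{n-1}}}\exp\Big(\frac{h_nW}{2n\sqrt{2\nu}}\Big).$$

*(c) The least $\delta$ admissible for all of them with bounded real coefficients lies between $h_n\sqrt\nu/2$ and $h_n\sqrt{\nu/2}$.*

**Corollary 4.** *Consider bounded complex coefficients whose roots have speed at most $\nu>0$ and real parts at most $-\mu<0$. If $\nu<2\mu^2/h_n^2$, then*

$$|\eta(t)|\le\frac{C\,R_{\max}}{\mu-h_n\sqrt{\nu/2}}\qquad\text{for all }t\ge0 .$$

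*If $\nu>2\mu^2/h_n^2$, there is such an equation with periodic coefficients for which a continuous residual supported in $[0,1]$ produces an exponentially growing error.*

## 7 RELEVANT EXAMPLES

The examples below are worked analytically. No networks were trained.

### 7.1 A MOVING DOUBLE ROOT

The operator $\mathcal L=D^2+2tD+t^2$ has the double root $-t$, so $\nu=1$. Direct differentiation gives $\mathcal L(e^{-t^2/2}w)=e^{-t^2/2}(w''-w)$. The residual $r=e^{-t^2/2}$ therefore produces

$$\eta(t)=e^{-t^2/2}(\cosh t-1).$$

Theorem 1 returns exactly this function. Formula (1) with the moving root returns $e^{-t^2/2}\,t^2/2$, which is too small for every $t>0$, by a factor that grows exponentially. Reading the integrating factor in (1) as $e^{\lambda(t)t}$ instead of $e^{\int\lambda}$ gives a still smaller value.

### 7.2 OSCILLATORS

Let $\omega_1,\omega_2$ be arbitrary real $1$-Lipschitz functions, and let

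$$p_t(z)=\big((z+3)^2+\omega_1(t)^2\big)\big((z+3)^2+\omega_2(t)^2\big).$$

The frequencies may cross, vanish, or grow without bound. Since $h_4=\sqrt{3+\sqrt6}<3$ and $\mathrm{He}_4(3)=30$, inequality (5) gives

$$|\eta(t)|\le R_{\max}/30\qquad\text{for all }t\ge0.$$

For comparison, testing the companion matrix on $(1,0,0,-1)/\sqrt2$ shows that its symmetric part has an eigenvalue of at least $(a_0-12)/2>34$. In these coordinates, the one-sided Lipschitz bound thus has a kernel of at least $e^{34(t-s)}$.

For $\omega_1=\Omega\sin(t/\Omega)$ and $\omega_2=\Omega\cos(t/\Omega)$ with large $\Omega$, the shift in (2) has order $\Omega^3$. Rescaling the $k$-th derivative by $\Omega^{-k}$ only reduces this to $\Omega^{3/5}$.

The bound $\mathcal B_{gap}$ can improve on (1) even for constant coefficients. For the test equation $v''+v=f$ of Liu et al. [2023], it is at most $R_{\max}\min(t,t^2/2)$. Formula (1) gives $R_{\max}t^2/2$ when $|r|$ is constant.

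### 7.3 REAL ROOTS WITHOUT A SPEED LIMIT

The abstract of Gil' [2008] asserts that, for bounded continuous coefficients, real roots below $\gamma$ force solutions to be $O(e^{\gamma t})$. In that generality the assertion fails for $n=3$.

Let a triple root equal $-1$ on a fraction $1/28$ of each period $P$, and $0$ on the rest. The monodromy matrix is $\mathrm{Id}+P\bar A+O(P^2)$, where $\bar A$ is the companion matrix of $\big(27z^3+(z+1)^3\big)/28$. This polynomial has the roots $(1\pm3\sqrt3\,i)/14$, so the spectral radius exceeds $1$ for small $P$.

The monodromy matrix depends continuously on the coefficients in $L^1$. Exponential growth therefore persists for a continuous triple root with values in $[-1,0]$. Root motion must be accounted for even when all roots are real.

## 8 CONCLUSION AND FUTURE WORK

The root-based residual bound extends to variable coefficients at every order. The correction consists of the Hermite zeros scaled by the square root of the root speed, and it cannot be lowered. For bounded complex coefficients, the exact long-time correction is $h_n\sqrt{\nu/2}$.

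For bounded real coefficients, Theorem 3(c) leaves a factor of $\sqrt2$ undetermined. This paper also does not treat systems of ODEs, nonlinear equations, or PDEs. For systems, a comparable bound would have to account for the motion of eigenvectors as well as eigenvalues.

## A PROOF OF THE THEOREM IN SECTION 5.1

Differential relations below hold almost everywhere. We use three elementary facts about absolutely continuous functions.

1. **Comparison.** If $X(0)=0$ and $X'\le\gamma X+\psi$, then $X\le\mathcal I_\gamma\psi$. Equality in the hypothesis gives equality in the conclusion.
2. **Modulus.** If $y'=\lambda y+\psi$, then $|y|'\le(\operatorname{Re}\lambda)|y|+|\psi|$.
3. **Maximum.** If $F$ is the maximum of finitely many $F_i$, then $F'(t)=F_i'(t)$ for every $i$ attaining the maximum at $t$. This holds because $F-F_i$ has a minimum there.

### A.1 PARTIAL PRODUCTS

Let $\ell_1,\dots,\ell_n$ be any absolutely continuous curves, with sorted real parts $\beta_1\le\dots\le\beta_n$. For $S\subseteq[n]=\{1,\dots,n\}$, write

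$$q_S(t,z)=\prod_{i\in S}\big(z-\ell_i(t)\big)=\sum_kq_{S,k}(t)z^k,\qquad y_S=\sum_kq_{S,k}\,\eta^{(k)}.$$

Then $y_\emptyset=\eta$. For $|S|<n$, the function $y_S$ is absolutely continuous and vanishes at $0$. If the $\ell_j$ are the roots, then $y_{[n]}=r$.

Differentiating $y_S$ replaces $q_S$ by $zq_S+\partial_tq_S$. Hence, for every $j\notin S$,

$$y_S'=\ell_j\,y_S+y_{S\cup\{j\}}-\sum_{i\in S}\ell_i'\,y_{S\setminus\{i\}}. \tag{7}$$

Put $M_k=\max_{|S|=k}|y_S|$, $M_{-1}=0$, and $V_k=\max_{|S|=k}\sum_{i\in S}|\ell_i'|$.

**Lemma 1.** *For $0\le k<n$,*

$$M_k'\le\beta_{k+1}M_k+M_{k+1}+V_kM_{k-1}.$$

**Proof.** At a given time, choose $S$ attaining $M_k$. At least $k+1$ indices satisfy $\operatorname{Re}\ell_j\le\beta_{k+1}$, so one of them lies outside $S$. Use that $j$ in (7) and apply facts 2 and 3. ∎

### A.2 POSITIVITY OF HERMITE EXPANSIONS

For $0\le m\le n$, define $c_{mk}$ by

$$\prod_{j=1}^m(z-h_j)=\sum_{k=0}^mc_{mk}\,\mathrm{He}_k(z).$$

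Then $c_{mm}=1$, and $c_{nk}=0$ for $k<n$.

**Lemma 2.** *All $c_{mk}$ are nonnegative.*

**Proof** (following Cohn and Kumar). Gauss quadrature gives a positive measure $\pi_n$ with support $\{h_1,\dots,h_n\}$ for which $\mathrm{He}_0,\dots,\mathrm{He}_{n-1}$ are orthogonal. For $m=n,\dots,2$, define $\pi_{m-1}=(h_m-z)\pi_m$. Each $\pi_m$ is positive with support $\{h_1,\dots,h_m\}$.

For $k\le m$, let $Q_k^m$ be the unique monic polynomial of degree $k$ that is $\pi_m$-orthogonal to all polynomials of lower degree. Then $Q_k^n=\mathrm{He}_k$ and $Q_m^m=\prod_{j\le m}(z-h_j)$.

For $m\ge2$ and $k<m$, consider

$$K(z)=\sum_{l=0}^k\frac{Q_l^m(h_m)}{\|Q_l^m\|_{\pi_m}^2}\,Q_l^m(z).$$

For $l<m$, the zeros of $Q_l^m$ lie in $(h_1,h_m)$, so every coefficient in this sum is positive. Moreover, $\int Kq\,\mathrm d\pi_m=q(h_m)$ whenever $\deg q\le k$. Taking $q=(h_m-z)\tilde q$ shows that $K$ is $\pi_{m-1}$-orthogonal to every $\tilde q$ of degree below $k$.

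Thus $Q_k^{m-1}$ is a positive multiple of $K$, and hence a nonnegative combination of $Q_0^m,\dots,Q_k^m$. Iterating up to the superscript $n$ proves the lemma. ∎

### A.3 PROOF OF THE TIGHT BOUND

Put $\sigma=\sqrt\nu$ and $H_k(z)=\sigma^k\mathrm{He}_k(z/\sigma)$, with $H_k=z^k$ when $\sigma=0$. Then $zH_k=H_{k+1}+k\nu H_{k-1}$, and

$$N_m(z):=\prod_{j=1}^m(z-\sigma h_j)=\sum_{k=0}^mc_{mk}\sigma^{m-k}H_k(z).$$

Given numbers $x_0,\dots,x_n$, set $x_{-1}=0$ and $X_m=\sum_{k\le m}c_{mk}\sigma^{m-k}x_k$. Apply the linear functional $H_k\mapsto x_k$ to the identity $zN_m=\sigma h_{m+1}N_m+N_{m+1}$. For $m<n$, this gives

$$\sum_{k=0}^mc_{mk}\sigma^{m-k}\big(x_{k+1}+k\nu x_{k-1}\big)=\sigma h_{m+1}X_m+X_{m+1}. \tag{8}$$

Now take $\ell_j=\lambda_j$ and $x_k=M_k(t)$. Then $X_0=|\eta|$, $X_n=|r|$, and $V_k\le k\nu$. By Lemma 2, we may sum the inequalities of Lemma 1 with the weights $c_{mk}\sigma^{m-k}$. Since $\alpha_{k+1}\le\alpha_{m+1}$ for $k\le m$ and $M_k\ge0$, identity (8) yields

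$$X_m'\le(\alpha_{m+1}+\sigma h_{m+1})X_m+X_{m+1}=\gamma_{m+1}X_m+X_{m+1}.$$

Comparison and downward induction give $X_m\le\mathcal B_m$. Since $c_{mm}=1$ and all terms of $X_m$ are nonnegative,

$$M_m\le X_m\le\mathcal B_m\qquad(0\le m<n). \tag{9}$$

The case $m=0$ is $|\eta|\le\mathcal B_{tight}$.

### A.4 PROOF OF THE GAP AND LOOSE BOUNDS

Let $|S|=k\le n-2$. There are $i,j\notin S$ with $|\lambda_i-\lambda_j|\ge d_{n-k}$, and

$$y_{S\cup\{i\}}-y_{S\cup\{j\}}=(\lambda_j-\lambda_i)\,y_S .$$

Hence $d_{n-k}M_k\le2M_{k+1}$. Iterating from $k=0$ and using (9) gives $|\eta|\le\mathcal B_{gap}$. The term $m=0$ in the minimum shows that $\mathcal B_{gap}\le\mathcal B_{tight}$.

For the loose bound, replace $\gamma_j$ by $-\mu_j$ and $|r|$ by $R_{\max}$ in (3). Then apply repeatedly

$$\mathcal I_{-\mu}\,t^k\le t^k/\mu\quad(\mu>0),\qquad \mathcal I_0\,t^k=t^{k+1}/(k+1).$$

### A.5 PROOF OF EQUALITY

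If all roots equal $\lambda(t)$, then $y_S$ depends only on $k=|S|$. Writing it as $y_k$, equation (7) becomes

$$y_k'=\lambda y_k+y_{k+1}-k\lambda'y_{k-1}. \tag{10}$$

For (4), we have $\lambda=c-\nu t$. Taking $x_k=y_k$ in (8) gives the exact equations $X_m'=\gamma_{m+1}X_m+X_{m+1}$, with $X_0=\eta$ and $X_n=r$. Therefore $\eta=(\mathcal I_{\gamma_1}\circ\dots\circ\mathcal I_{\gamma_n})\,r$, which equals $\mathcal B_{tight}$ when $r\ge0$. This completes the proof of Theorem 1. ∎

## B PROOF OF THE THEOREM IN SECTION 5.2

Use Appendix A.1 with the given curves $\ell_j$. The matching assumption implies $\beta_k\le\alpha_k+\rho$. Put

$$Y_m=\max_{0\le k\le m}\theta^{m-k}M_k\quad(m<n),\qquad Y_n=|r|.$$

Expanding $p_t(z)=\prod_i\big((z-\ell_i)+(\ell_i-\lambda_i)\big)$ gives

$$r=\sum_{S\subseteq[n]}y_S\prod_{i\notin S}(\ell_i-\lambda_i).$$

The $l$-th elementary symmetric function of the numbers $|\ell_i-\lambda_i|$ is at most $\rho^l/l!$. Hence

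$$M_n\le|r|+\sum_{k<n}\frac{\rho^{n-k}}{(n-k)!}M_k\le|r|+\theta\big(e^{\rho/\theta}-1\big)Y_{n-1}\le Y_n+\theta Y_{n-1}. \tag{11}$$

Fix $m<n$ and let $k$ attain the maximum in $Y_m$. Lemma 1 gives

$$Y_m'\le\Big(\beta_{m+1}+\frac V\theta\Big)Y_m+\theta^{m-k}M_{k+1}.$$

The last term is at most $\theta Y_m$ if $k<m$, and at most $Y_{m+1}$ if $k=m<n-1$. If $k=m=n-1$, it is bounded by (11). In every case,

$$Y_m'\le(\alpha_{m+1}+\delta)Y_m+Y_{m+1}.$$

Since $Y_0=|\eta|$, comparison proves the bound. When $\rho=0$ and $V\le V_0$, take $\theta=\sqrt{V_0}$.

For optimality, suppose the bound holds for (4) on $[0,\infty)$ with a constant shift $\delta$ and $\nu>0$. Its kernel is $\frac{(t-s)^{n-1}}{(n-1)!}\exp\int_s^t(\alpha_n+\delta)$, so every number larger than $\delta$ is admissible for (4). Here $V_0=n\nu$, and Appendix C.1 gives $\delta\ge h_n\sqrt\nu=(h_n/\sqrt n)\sqrt{V_0}$. The factor $h_n/\sqrt n$ tends to $2$. ∎

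## C PROOF OF THE STATEMENTS IN SECTION 6

Let $A$ be the $n\times n$ matrix, indexed by $0,\dots,n-1$, whose only nonzero entries are $A_{k-1,k}=\sqrt k$. Put $J=A+A^\top$. The Hermite recurrence shows that $J$ has characteristic polynomial $\mathrm{He}_n$. Its largest eigenvalue is therefore $h_n$, and by Perron–Frobenius there is a corresponding unit eigenvector $\phi$ with positive entries.

### C.1 PROOF OF THEOREM 3(a)

Replace every $\alpha_j$ by $\alpha_n$ in (3). With $\sigma=\sqrt\nu$, this gives

$$|\eta(t)|\le\int_0^t\exp\Big(\int_s^t\alpha_n\Big)g(t-s)\,|r(s)|\,\mathrm ds,$$

where $g$ is the convolution on $[0,\infty)$ of the functions $e^{\sigma h_jx}$.

The function $e^{-\sigma h_nx}g(x)$ is the integral over $[0,x]$ of the convolution of the functions $e^{-\sigma(h_n-h_j)x}$, $j<n$. It increases to $\prod_{j<n}\big(\sigma(h_n-h_j)\big)^{-1}$, so $\sigma h_n$ is admissible.

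For (4) and $r\ge0$, the displayed inequality is an equality. A nonzero such $r$ supported in $[0,1]$ shows that no smaller number is admissible. ∎

### C.2 AN INEQUALITY FOR SUBSETS

**Lemma 3.** *Let $0\le k<n$. Let $\kappa_1,\dots,\kappa_n\ge0$, with $\bar\kappa^2=\frac1n\sum_j\kappa_j^2$, and let $f_S\ge0$ for $|S|=k$. Then*

$$\sum_{|S'|=k+1}\Big(\sum_{j\in S'}\kappa_jf_{S'\setminus\{j\}}\Big)^2\le(k+1)(n-k)\,\bar\kappa^2\sum_{|S|=k}f_S^2 .$$

**Proof.** Put

$$F_{out}=\sum_Sf_S^2\sum_{j\notin S}\kappa_j^2,\qquad F_{in}=\sum_Sf_S^2\sum_{j\in S}\kappa_j^2 .$$

The left side equals $F_{out}+F_\times$, where $F_\times$ is the sum of $\kappa_i\kappa_jf_{S'\setminus\{i\}}f_{S'\setminus\{j\}}$ over all $S'$ and all ordered pairs $i\ne j$ in $S'$.

Apply $ab\le(a^2+b^2)/2$ in two ways. Pairing $\kappa_i$ with $f_{S'\setminus\{i\}}$ gives $F_\times\le kF_{out}$. Pairing $\kappa_j$ with $f_{S'\setminus\{i\}}$ gives $F_\times\le(n-k)F_{in}$. Averaging these with weights $(n-k-1)/n$ and $(k+1)/n$ yields

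$$F_{out}+F_\times\le\frac{(k+1)(n-k)}n\,(F_{out}+F_{in}).$$

Finally, $F_{out}+F_{in}=n\bar\kappa^2\sum_Sf_S^2$. ∎

### C.3 UPPER BOUND IN THEOREM 3(b) AND (c)

Take $\ell_j=\lambda_j$. For $0\le k<n$, put

$$w_k=\frac{(n-k)!}{n!\,\nu^k},\qquad x_k=\Big(w_k\sum_{|S|=k}|y_S|^2\Big)^{1/2},\qquad E=\sum_{k=0}^{n-1}x_k^2 .$$

Then $|\eta|^2\le E$, $E(0)=0$, and $w_{k+1}=w_k/((n-k)\nu)$.

To differentiate $E$, average (7) over the $n-k$ choices of $j\notin S$. The diagonal terms contribute at most $\alpha_nE$ to $E'/2$. A pair $S$, $S\cup\{j\}$ with $|S|=k\le n-2$ contributes

$$\frac{w_k}{n-k}\operatorname{Re}\big(y_S\,\overline{y_{S\cup\{j\}}}\big)-w_{k+1}\operatorname{Re}\big(\lambda_j'\,y_S\,\overline{y_{S\cup\{j\}}}\big)\le\frac{w_k}{n-k}\,\kappa_j\,|y_S|\,|y_{S\cup\{j\}}|,$$

where $\kappa_j=|1-\lambda_j'/\nu|$. By Cauchy–Schwarz and Lemma 3, the pairs with a given $k$ contribute at most

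$$\frac{w_k}{n-k}\sqrt{(k+1)(n-k)}\;\bar\kappa\,\frac{x_kx_{k+1}}{\sqrt{w_kw_{k+1}}}=\bar\kappa\sqrt{\nu(k+1)}\;x_kx_{k+1}.$$

The sum over $k$ equals $\frac12\bar\kappa\sqrt\nu\,x^\top Jx$, which is at most $\frac12\bar\kappa\sqrt\nu\,h_nE$.

The remaining terms involve $y_{[n]}=r$. Their total is at most

$$w_{n-1}|r|\sum_{|S|=n-1}|y_S|\le C_0\,|r|\sqrt E,\qquad C_0=\sqrt{nw_{n-1}}=\big((n-1)!\,\nu^{n-1}\big)^{-1/2}.$$

It remains to bound $\bar\kappa$. Since $\sum_j\lambda_j=-a_{n-1}$ and $|\lambda_j'|\le\nu$,

$$\bar\kappa^2\le2+\frac{2\operatorname{Re}a_{n-1}'}{n\nu},\qquad\text{so}\qquad\bar\kappa\le\frac{2+\bar\kappa^2}{2\sqrt2}\le\sqrt2+\frac{\operatorname{Re}a_{n-1}'}{\sqrt2\,n\nu}.$$

The function $\sqrt E$ is absolutely continuous, and its derivative vanishes almost everywhere on its zero set. Combining the estimates gives

$$(\sqrt E)'\le\Big(\alpha_n+h_n\sqrt{\nu/2}+\frac{h_n\operatorname{Re}a_{n-1}'}{2n\sqrt{2\nu}}\Big)\sqrt E+C_0|r| .$$

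The integral of $\operatorname{Re}a_{n-1}'$ over any interval is at most $W$. Comparison now gives (6) with the stated constant. ∎

### C.4 LOWER BOUNDS IN THEOREM 3(b) AND (c)

Let $p_t(z)=(z-\lambda(t))^n$, where $\lambda$ is $\nu$-Lipschitz with period $P$. The coefficients are then bounded.

For a solution $\xi$ of $\mathcal L\xi=0$, form $y_k$ as in Appendix A.5 with $\xi$ in place of $\eta$, so that $y_n=0$. Put $\chi_k=y_k\,e^{-\int_0^t\lambda}/\sqrt{k!\,\nu^k}$ for $k<n$. Equation (10) becomes

$$\chi'=\sqrt\nu\,\Big(A-\frac{\lambda'}{\nu}A^\top\Big)\chi. \tag{12}$$

The map from $(\xi,\dots,\xi^{(n-1)})$ to $\chi$ is triangular and invertible, so every solution of (12) arises this way. Let $\Phi$ be the monodromy matrix of (12).

**Claim.** *If $|\operatorname{tr}\Phi|>n\,e^{\delta P}$, then $\delta$ is not admissible.*

In this case $\Phi$ has an eigenvalue $\Lambda$ with $|\Lambda|>e^{\delta P}$. There is then a nonzero solution $\xi$ with $\chi_0(t+P)=\Lambda\chi_0(t)$. Let $\eta$ be $\xi$ times a smooth cutoff that vanishes near $0$ and equals $1$ for $t\ge1$. Its residual is continuous and supported in $[0,1]$.

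Inequality (6) would force $\chi_0(t)=O(e^{\delta t})$, a contradiction. For real coefficients, the real or imaginary part of $\eta$ gives a real counterexample. This proves the claim.

**Complex coefficients.** Let $\lambda'$ take the values $-i\nu,\,0,\,i\nu,\,0$ on consecutive intervals of lengths $\tau,\,s,\,\tau,\,s$, each divided by $\sqrt\nu$. Then $\lambda$ is periodic with constant real part, $P=2(\tau+s)/\sqrt\nu$, and

$$\Phi=e^{sA}\,e^{\tau(A-iA^\top)}\,e^{sA}\,e^{\tau(A+iA^\top)}.$$

Put $\zeta=e^{i\pi/4}$, $U=\operatorname{diag}(1,\zeta,\dots,\zeta^{n-1})$, and $\psi=U\phi$. Then $A+iA^\top=\zeta\,UJU^*$. Since $\operatorname{Re}\zeta>0$ and $h_n$ is simple,

$$e^{-\tau\zeta h_n}\,e^{\tau(A+iA^\top)}\to\psi\psi^*\qquad(\tau\to\infty).$$

The factor with $A-iA^\top$ is the complex conjugate of this one. Hence

$$e^{-\sqrt2\,h_n\tau}\operatorname{tr}\Phi\to\big|\psi^\top e^{sA}\psi\big|^2 .$$

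The expression $\psi^\top e^{sA}\psi$ is a polynomial in $s$ with leading coefficient $\psi_0\psi_{n-1}/\sqrt{(n-1)!}\ne0$. Fix $s>0$ at which it does not vanish. Then $P^{-1}\ln(|\operatorname{tr}\Phi|/n)\to h_n\sqrt{\nu/2}$. By the claim, each $\delta<h_n\sqrt{\nu/2}$ fails for large $\tau$. This proves (b).

**Real coefficients.** Let $\lambda$ be real, with $\lambda'=-\nu$ and then $\lambda'=\nu$ on intervals of length $\tau/\sqrt\nu$. Then $P=2\tau/\sqrt\nu$ and $\Phi=e^{\tau(A-A^\top)}e^{\tau J}$.

The matrices $e^{\tau(A-A^\top)}$ form a one-parameter subgroup of the compact orthogonal group. They therefore tend to the identity along some sequence $\tau\to\infty$. Along that sequence, $e^{-\tau h_n}\operatorname{tr}\Phi\to1$. The claim excludes every $\delta<h_n\sqrt\nu/2$, which proves (c). ∎

### C.5 PROOF OF COROLLARY 4

The first statement follows by integrating (6) with $\alpha_n\le-\mu$ and $\delta=h_n\sqrt{\nu/2}<\mu$.

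For the second, choose $\delta$ with $\mu<\delta<h_n\sqrt{\nu/2}$. Use the complex example of Appendix C.4 with $\lambda(0)=-\mu$ and $\tau$ large enough that $|\Lambda|>e^{\delta P}$. The error constructed there is not identically zero on $[1,\infty)$, and satisfies

$$|\eta(t+P)|=|\Lambda|\,e^{-\mu P}\,|\eta(t)|\qquad(t\ge1),$$

with $|\Lambda|e^{-\mu P}>1$. ∎
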